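\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\I{\mathcal{I}_N}
\newcommand\one{\mathbf{1}}
\newcommand\E{\mathcal{E}}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A factorial lower bound for periodic resource allocation under the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the periodic resource allocation problem of Bernard, Lu and Salomon, in which a fixed permutation re-allocates $N$ resources to $N$ activities with scalar linear dynamics.
These authors compute the optimum by testing all $N!$ permutations.
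We prove that, under the Exponential Time Hypothesis (ETH), this cannot be improved beyond a constant in the exponent: there is $c>0$ such that no exact algorithm runs in time $(N!)^c$ times a polynomial in the input length.
The bound holds even if the three rational numbers that describe a resource are confined to an arbitrarily small prescribed box.
We then determine the cost of accuracy in such a box.
An additive error $2^{-b}$ can be reached in time $\min\{2^{N+2b},N!\}$, up to a polynomial factor.
Under ETH, this exponent is optimal up to a constant factor for every regularly growing $b=b(N)$ above a large multiple of $\log N$.
Without any complexity assumption, we show that the problem is strongly NP-hard when all decay factors are equal, and that its bistochastic relaxation can have $(N-1)!-1$ strict local maxima that are not global.
The existence of such maxima was conjectured by the same authors.
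The hard instances occur in the Han model of microalgal growth when each layer receives its own light pulse during a lap.
\end{abstract}

\paragraph{Keywords:}
Resource Allocation, Periodic Control, Permutation, Exponential Time Hypothesis, Lower Bound, Bistochastic Relaxation, Microalgae Production.

\section{Introduction}

Assigning $N$ resources to $N$ activities means choosing among $N!$ permutations, but the real cost of this choice depends on the objective.
A linear assignment problem is solved in polynomial time.
The travelling salesman problem and many sequencing problems are NP-hard, yet dynamic programming solves them in about $2^N$ steps~\cite{Bellman,HeldKarp}.
For a third class, the Exponential Time Hypothesis (ETH) of~\cite{IPZ} excludes every algorithm with $2^{o(N\log N)}$ steps, so that enumeration is essentially the best method.
This class contains ordering problems with constraints of arity four~\cite{KimGoncalves}, channel assignment~\cite{Socala}, the general quadratic assignment problem~\cite{Cygan} and, by a recent result, a hydrogen charging problem~\cite{Sato}.

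Bernard, Lu and Salomon~\cite{BLS}, building on their study of mixing in algal ponds~\cite{BLS0}, introduced the following problem:
\textit{each of $N$ activities follows a scalar linear differential equation determined by the resource it holds, the same permutation re-allocates the resources after every period, and one seeks the permutation with the largest benefit in the periodic regime.}
In matrix form, one maximizes
\[
J(P)=\langle u,(\I-PD)^{-1}Pv\rangle
\]
over permutation matrices $P$, where $D$ is diagonal with entries in $(0,1)$.
They compute the optimum by enumeration for $N\le 11$.
For larger $N$ they replace $J$ by $\langle u,Pv\rangle$, which is maximized by sorting, and give a sufficient condition for the two optima to agree.
They also report that gradient methods fail on the bistochastic relaxation, and conjecture that it has local maxima which are not global~\cite[Remark~2]{BLS}.

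There are reasons to hope for a much faster exact method.
A resource is described by only three numbers, the state of an activity is a scalar, and its memory decays geometrically.
Moreover, ordering increasing affine maps so as to maximize the final value of their composition takes $O(N\log N)$ operations~\cite{Kawase,Kubo}.
Hardness is known for neighbouring problems, such as choosing a switching sequence between two given matrices~\cite{WuHe} or balancing masses on a circle~\cite{Burkard}.
We are not aware of any earlier lower bound for $J$, even NP-hardness.

In this paper we show that the problem belongs to the third class.
We fix any box $\Omega\subset\R\times(0,1)\times\R$ and require all triples $(u_n,D_{nn},v_n)$ to lie in it.
The box may be tiny, and it may lie in the short-period regime $D\approx\I$ or in the long-period regime $D\approx0$.
Under ETH, exact maximization needs time $(N!)^{c}$ for an absolute constant $c>0$ (Theorem~\ref{thm:main}).
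When $D$ is a multiple of the identity, reaching an error $N^{-C}$, for a large constant $C$, is already NP-hard (Theorem~\ref{thm:uniform}).
Between these two accuracies, and under ETH and a mild regularity condition on $b=b(N)$, an error $2^{-b}$ costs
\[
2^{\Theta(\min\{N+b,\;N\log N\})}
\]
operations, up to a polynomial factor (Theorem~\ref{thm:tradeoff}).
Our factorial instances use numbers with $O(N\log N)$ digits, and the upper bound shows that a factorial cost can only arise at such a precision.
Finally, Theorem~\ref{thm:local} proves the conjecture on the relaxation, with $(N-1)!-1$ non-global local maxima.

The proof of Theorem~\ref{thm:main} has an arithmetic part and a dynamical part.
The arithmetic part compresses a Boolean formula into questions of the form: can the entries of one integer vector be permuted to make it orthogonal to another?
We claim no novelty for this step.
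It follows the grouping and guessing methods of~\cite{Socala,Cygan}, and Sato, Wu and Yagiura~\cite[Lemma~14]{Sato} obtain a compression with the same parameters for their Exact Permutation Sum problem.
The new part is dynamical.
We construct a system with equal decay factors whose optimal permutations encode all rearrangements of a given vector.
We then perturb the decay factors so that the first-order effect vanishes on all these permutations, and the second-order effect is the square of the scalar product to be tested.

Section~\ref{sec:model} contains the theory.
The problem and the complexity assumption are set out in Subsections~\ref{sub:objective} and~\ref{sub:eth}, the tools in Subsection~\ref{sub:lemmas}, and the central construction in Subsection~\ref{sub:cycle}.
The four theorems are proved in Subsections~\ref{sub:lower} to~\ref{sub:local}.
Section~\ref{sec:algae} realizes our instances in the algal growth model under pulsed light, and Section~\ref{sec:conclusion} lists some open questions.

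\textbf{Notation.}
We write $\I$ for the identity matrix, $\one$ for a vector of ones, $\|\cdot\|$ for the maximum norm and $\log$ for the logarithm in base two.
The bracket $[k<l]$ equals $1$ if $k<l$ and $0$ otherwise.
A permutation $\sigma$ of $\{1,\ldots,N\}$ is identified with the matrix $P$ whose non-zero entries are $P_{\sigma(n),n}=1$.
Algorithms are deterministic, rational numbers are written in binary, and $L$ is the length of the input.

\section{Description of the control problem and its complexity}\label{sec:model}

\subsection{Objective function}\label{sub:objective}

Integrating the dynamics over one period reduces resource $n$ to a triple $(u_n,d_n,v_n)$ with $0<d_n<1$.
An activity that receives this resource in state $x$ earns $u_nx$, up to a constant, and ends the period in state $d_nx+v_n$.
It then receives resource $\sigma(n)$.
Set $D:=\operatorname{diag}(d_n)$ and
\[
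G_P:=(\I-PD)^{-1}P,\qquad J(P):=\langle u,G_Pv\rangle .
\]
These formulas make sense for every bistochastic matrix $P$.
For a permutation matrix we have $G_P=(P^\top-D)^{-1}$.
Hence the periodic state $x:=G_Pv$ and the adjoint state $p:=G_P^\top u$ are the unique solutions of
\begin{equation}\label{eq:state}
x_{\sigma(n)}=d_nx_n+v_n,\qquad p_{\sigma^{-1}(n)}=d_np_n+u_n,\qquad n=1,\ldots,N .
\end{equation}
If all $d_n\le1-\theta$, then
\begin{equation}\label{eq:bound}
\|G_Pv\|\le\|v\|/\theta,\qquad |J(P)|\le N\|u\|\,\|v\|/\theta .
\end{equation}
A permutation is \emph{$\varepsilon$-optimal} if its value is within $\varepsilon$ of the maximum of $J$ over all permutations.

A \emph{box} is a product of three compact intervals of positive length contained in $\R\times(0,1)\times\R$.
For the whole section we fix a box $\Omega$, a rational point $(u^*,d,v^*)$ of its interior, and a rational $\theta>0$ such that the second coordinate is at most $1-\theta$ on $\Omega$.
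An \emph{$\Omega$-instance} is a list of $N$ rational triples in $\Omega$.
We also fix a rational $r>0$ such that
\begin{equation}\label{eq:r}
\Big(u'+\frac{1-d'}{1-d}\,u^*,\ d',\ v'+\frac{1-d'}{1-d}\,v^*\Big)\in\Omega
\quad\text{whenever } |u'|,\,|v'|,\,|d'-d|\le r .
\end{equation}
Constants, including those in $O(\cdot)$, may depend on these fixed data unless they are called absolute.

\begin{remark}
Since $\Omega$ is arbitrary, the signs of $u$ and $v$ can be prescribed.
Replacing $u$ by $-u$ transfers all our results to the minimization of $J$.
\end{remark}

\subsection{Complexity assumption}\label{sub:eth}

ETH states that, for some $c>0$, 3-SAT on $k$ variables cannot be decided in time $2^{ck}L^{O(1)}$.
By the sparsification lemma~\cite{IPZ}, it implies the same statement, with another constant, when $k$ is the number of clauses.
We use the following reformulation of 3-SAT.

A \emph{quota system} of size $M$ consists of three partitions $\E_0,\E_1,\E_2$ of a set of $M$ elements into cells of size at most five, together with an integer quota $0\le k_e\le\#e$ for each cell $e$.
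It is \emph{solvable} if some $\chi\in\{0,1\}^M$ satisfies $\sum_{i\in e}\chi_i=k_e$ for all cells.

\begin{lemma}\label{lem:quota}
Solvability of quota systems is NP-hard.
Under ETH, there is an absolute $c_0>0$ such that it cannot be decided in time $O(2^{c_0M})$.
\end{lemma}

\begin{proof}
Take a formula with $k$ clauses of three literals each, repetitions being allowed.
Add two new variables to each clause and require that exactly three of its five literals be true.
This does not affect satisfiability.
For each occurrence $o$ of a variable, create two elements $o^+$ and $o^-$, so that $M=10k$.
The cells of $\E_0$ are the pairs $\{o^+,o^-\}$.
The cells of $\E_1$ are the pairs $\{o^+,\tilde o^-\}$, where $\tilde o$ follows $o$ in a cyclic order on the occurrences of the same variable.
All these pairs have quota one, which says exactly that $\chi_{o^+}$ is a truth value depending only on the variable and that $\chi_{o^-}$ is its negation.
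Each clause gives two cells of $\E_2$: the five elements representing its literals, with quota three, and the five opposite elements, with quota two.
The system is solvable if and only if the formula is satisfiable.
\end{proof}

We call a pair $(a,z)\in\Z^m\times\Z^m$ \emph{solvable} if $\sum_ja_jz_{\pi(j)}=0$ for some permutation $\pi$.
The next lemma is the compression step discussed in the introduction.
The exact form that we need is proved in Appendix~\ref{app:compression}.

\begin{lemma}\label{lem:compression}
From a quota system of size $M$, one can compute in time $2^{o(M)}$ a list of pairs $(a,z)\in\Z^m\times\Z^m$, with $m=O(M/\log M)$ and $\|a\|,\|z\|\le2^{O(M)}$, such that the system is solvable if and only if one of the pairs is.
The implied constants are absolute.
\end{lemma}

\subsection{Some technical lemmas}\label{sub:lemmas}

The first lemma moves an instance into $\Omega$ without changing the ranking of the controls.

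\begin{lemma}\label{lem:scale}
Assume that $|d_n-d|\le r$ for all $n$, and let $t>0$ satisfy $t\|u\|\le r$ and $t\|v\|\le r$.
Define
\[
u':=tu+\frac{u^*}{1-d}(\I-D)\one,\qquad v':=tv+\frac{v^*}{1-d}(\I-D)\one .
\]
Then all triples $(u'_n,d_n,v'_n)$ lie in $\Omega$, and $\langle u',G_Pv'\rangle-t^2J(P)$ is constant on the set of bistochastic matrices.
\end{lemma}

\begin{proof}
The first claim is~\eqref{eq:r}.
Since $P\one=\one$ and $\one^\top P=\one^\top$, we have $P(\I-D)\one=(\I-PD)\one$ and $\one^\top(\I-D)=\one^\top(\I-PD)$.
Thus $G_P(\I-D)\one=\one$ and $\one^\top(\I-D)G_P=\one^\top$.
Expanding the scalar product gives the second claim.
\end{proof}

We next show how to prescribe which resources may follow each other.
Give resource $n$ an entry label $\xi_n\in\Z$ and an exit label $\eta_n\in\Z$, in the spirit of~\cite{GilmoreGomory}.
Call $\sigma$ \emph{compatible} if $\xi_{\sigma(n)}=\eta_n$ for all $n$, and put
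\begin{equation}\label{eq:hat}
\hat u:=\xi-D\eta,\qquad \hat v:=\eta-D\xi,\qquad
\kappa:=\langle\hat u,\xi\rangle+\tfrac12\big(\langle\eta,\eta\rangle-\langle\xi,\xi\rangle\big).
\end{equation}
The proof below is an energy balance, as in the theory of dissipative systems~\cite{Willems}.

\begin{lemma}\label{lem:labels}
Assume that all $d_n\le1-\theta$ and that $u,v,\xi,\eta$ have norm at most $B$, where $B\ge1$.
Let $K:=\lceil100NB^2/\theta^2\rceil$, $\Lambda:=KNB^2/\theta$ and
\[
J_K(P):=\langle u+K\hat u,\,G_P(v+K\hat v)\rangle .
\]
If $\sigma$ is compatible, then
\begin{equation}\label{eq:compatible}
J_K(P)=K^2\kappa+K\big(\langle u,\xi\rangle+\langle\eta,v\rangle\big)+J(P)\ \ge\ K^2\kappa-5\Lambda .
\end{equation}
Otherwise, $J_K(P)\le K^2\kappa-7\Lambda$.
\end{lemma}

\begin{proof}
Write $G_P\hat v=\xi+e$.
By~\eqref{eq:state},
\begin{equation}\label{eq:error}
\xi_{\sigma(n)}+e_{\sigma(n)}=\eta_n+d_ne_n .
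\end{equation}
Squaring and summing over $n$ gives
$\langle\xi,\xi\rangle-\langle\eta,\eta\rangle+2\langle\hat u,e\rangle+\sum_n(1-d_n^2)e_n^2=0$, that is,
\[
\langle\hat u,G_P\hat v\rangle=\kappa-\frac12\sum_{n=1}^N(1-d_n^2)e_n^2 .
\]
As $\|\hat u\|,\|\hat v\|\le2B$, the bound~\eqref{eq:bound} shows that $J_K(P)$ differs from $K^2\langle\hat u,G_P\hat v\rangle$ by at most $5\Lambda$.

If $\sigma$ is compatible, then $\xi$ and $\eta$ solve the two systems~\eqref{eq:state} with data $\hat v$ and $\hat u$.
Hence $G_P\hat v=\xi$ and $G_P^\top\hat u=\eta$, which yields~\eqref{eq:compatible}.
If $\sigma$ is not compatible, then~\eqref{eq:error} gives $|e_{\sigma(n)}-d_ne_n|\ge1$ for some $n$, so that $\|e\|\ge1/2$.
In this case $J_K(P)\le K^2\kappa-K^2\theta/8+5\Lambda$, and $K^2\theta/8\ge12\Lambda$.
\end{proof}

A \emph{labelled instance} is a rational instance with $|d_n-d|\le r$ for all $n$, together with positive labels that admit a compatible permutation.
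In a labelled instance, $J$ is maximized over compatible permutations only.

\begin{lemma}\label{lem:removal}
Consider a labelled instance with at most $N$ resources, in which $u,v,\xi,\eta$ are bounded by an integer $B$.
One can compute, in time polynomial in its length and in $N$, an $\Omega$-instance with exactly $N$ resources and a number $t>0$ with $1/t=O(NB^3)$, such that for $0\le\varepsilon\le1$ every $t^2\varepsilon$-optimal permutation restricts to a compatible, $\varepsilon$-optimal permutation of the labelled instance.
The decay factors are the original ones, completed by copies of $d$.
\end{lemma}

\begin{proof}
Add resources $(0,d,0)$ with both labels equal to $0$ until there are $N$ resources.
A compatible permutation maps these to each other, and they contribute nothing to $J$.
Now pass to $J_K$ by Lemma~\ref{lem:labels} and apply Lemma~\ref{lem:scale} with $t:=r/(3KB)$.
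A $t^2\varepsilon$-optimal permutation of the resulting instance is $\varepsilon$-optimal for $J_K$.
It is compatible because $\varepsilon<2\Lambda$, and $J_K-J$ is constant on compatible permutations.
\end{proof}

\subsection{A degenerate cycle and its perturbation}\label{sub:cycle}

Fix a pair $(a,z)\in\Z^m\times\Z^m$, indexed by $j=0,\ldots,m-1$, and set
\[
q:=d^2,\qquad \omega:=1+q+q^2,\qquad (h_0,h_1,h_2,h_3):=(q,-\omega,\omega,-q).
\]
The polynomial $\sum_sh_sX^s=(1-X)(q-X)(1-qX)$ vanishes at $q$ and at $1/q$:
\begin{equation}\label{eq:roots}
\sum_{s=0}^3h_sq^{s}=\sum_{s=0}^3h_sq^{-s}=0 .
\end{equation}

We first study an auxiliary problem on a cycle of $4m$ positions $k=0,\ldots,4m-1$, with indices taken modulo $4m$.
An \emph{arrangement} is a vector $\nu$ of the form
\[
\nu_{4j+s}=h_s\,z_{\pi_s(j)},\qquad 0\le j<m,\quad 0\le s\le3,
\]
where $\pi_0,\ldots,\pi_3$ are four arbitrary permutations.
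It is \emph{coherent} if, for each $j$, the four numbers $z_{\pi_s(j)}$ have a common value $\bar z_j$.
It is \emph{good} if in addition $\sum_ja_j\bar z_j=0$.
A good arrangement exists if and only if $(a,z)$ is solvable.
Given factors $q_k\in(0,1)$, the cost of an arrangement is
\begin{equation}\label{eq:F}
F(\nu):=\sum_k\nu_kx_k,\qquad\text{where } x_{k+1}=q_k(x_k+\nu_k)\text{ for all }k .
\end{equation}
We write $F_0$ for this cost when all $q_k$ equal $q$.
Its minimizers are exactly the coherent arrangements.

\begin{lemma}\label{lem:flat}
The cost $F_0$ takes the same value $F_*$ on all coherent arrangements.
On all other arrangements $F_0\ge F_*+\Delta$, where $\Delta>0$ depends only on $q$.
\end{lemma}

\begin{proof}
Let $y_k:=x_k+\nu_k$, so that $x_k=qy_{k-1}$ and $\nu_k=y_k-qy_{k-1}$.
Summing the identities $2\nu_kx_k=y_k^2-q^2y_{k-1}^2-\nu_k^2$ gives
\[
2F_0=(1-q^2)\sum_ky_k^2-\sum_k\nu_k^2 .
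\]
Define $f_j:=(1+q)y_{4j}+qy_{4j+1}$ and $g_j:=y_{4j+1}+(1+q)y_{4j+2}$.
Expanding the squares shows that
\[
\omega\big(y_{4j}^2+y_{4j+1}^2+y_{4j+2}^2\big)=\nu_{4j+1}^2+\nu_{4j+2}^2+\frac{f_j^2+qg_j^2}{1+q}.
\]
For each $s$, the sum $\sum_j\nu_{4j+s}^2=h_s^2\langle z,z\rangle$ does not depend on the arrangement.
Therefore, for a constant $F_*$,
\begin{equation}\label{eq:sos}
F_0=F_*+\frac{1-q^2}{2}\sum_{j=0}^{m-1}\Big(y_{4j+3}^2+\frac{f_j^2+qg_j^2}{(1+q)\omega}\Big).
\end{equation}
For a coherent arrangement, the periodic solution of $y_k=qy_{k-1}+\nu_k$ is
\[
(y_{4j},y_{4j+1},y_{4j+2},y_{4j+3})=\bar z_j\,(q,\,-1-q,\,1,\,0),
\]
and every square in~\eqref{eq:sos} vanishes.

For the second claim, regard $y_{4j-1}$, $f_j$, $g_j$ and $y_{4j+3}$ as linear forms in the five variables $y_{4j-1},\ldots,y_{4j+3}$.
Their common kernel is spanned by $(0,q,-1-q,1,0)$, and the forms $\nu_{4j+s}/h_s-\nu_{4j}/h_0$ vanish on this vector.
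So each difference $z_{\pi_s(j)}-z_{\pi_0(j)}$ is a linear combination of the four forms, with coefficients depending only on $q$.
If the arrangement is not coherent, one of these differences is a non-zero integer.
One of the squares in~\eqref{eq:sos} is then bounded below by a positive number depending only on $q$.
\end{proof}

The relations~\eqref{eq:roots} mean that a coherent block of four positions leaves no trace on the later states, and that its cost does not depend on the state it receives.
A small change of the factors $q_k$ restores a weak interaction between the blocks, which we can prescribe.
Let
\[
H:=\lceil mq^{-4m}\rceil\,\max\{1,\|a\|,\|z\|\},\qquad \delta:=\delta_0H^{-5},
\]
where $\delta_0\in(0,1)$ is a sufficiently small rational constant, independent of $m$, $a$ and $z$.

\begin{lemma}\label{lem:perturb}
One can compute in polynomial time rational factors $q_k$ with $O(\log H)$ digits and $|q_k/d-d|\le r$, such that $F\le F_*+\delta^2/10$ on good arrangements and $F\ge F_*+2\delta^2/5$ on all other arrangements.
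\end{lemma}

\begin{proof}
We take $q_k=q\lambda_{k+1}/\lambda_k$, with positive numbers $\lambda_k$ to be chosen close to $1$.
The recursion in~\eqref{eq:F} becomes $x_{k+1}/\lambda_{k+1}=q(x_k+\nu_k)/\lambda_k$, whence $x_l=\lambda_l\sum_{i\ge1}q^i\nu_{l-i}/\lambda_{l-i}$.
With $\rho:=q^{4m}/(1-q^{4m})$, this gives
\begin{equation}\label{eq:Fexplicit}
F=\sum_{k,l=0}^{4m-1}\big([k<l]+\rho\big)\,q^{l-k}\,\frac{\lambda_l}{\lambda_k}\,\nu_k\nu_l .
\end{equation}
Each coefficient $([k<l]+\rho)q^{l-k}$ is a sum of distinct positive powers of $q$, so it is at most $q/(1-q)$.

\emph{Step 1: coherent arrangements.}
Set $\lambda_{4j}=1$ and $\lambda^j:=(\lambda_{4j+1},\lambda_{4j+2},\lambda_{4j+3})$.
For $\lambda=(\lambda_1,\lambda_2,\lambda_3)$, with the convention $\lambda_0=1$, define
\[
\Phi_1(\lambda):=\sum_s\frac{h_sq^{-s}}{\lambda_s},\qquad
\Phi_2(\lambda):=\sum_sh_sq^s\lambda_s,\qquad
\Phi_3(\lambda):=\sum_{s<s'}h_sh_{s'}q^{s'-s}\Big(\frac{\lambda_{s'}}{\lambda_s}-1\Big).
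\]
By~\eqref{eq:roots}, the map $\Phi=(\Phi_1,\Phi_2,\Phi_3)$ vanishes at $\one$.
Group the terms of~\eqref{eq:Fexplicit} by blocks, and recall that a coherent arrangement has cost $F_*$ when all $\lambda_k=1$.
We obtain, for every coherent arrangement,
\begin{equation}\label{eq:Fblocks}
F=F_*+\sum_j\Phi_3(\lambda^j)\,\bar z_j^2
+\sum_{i,j}\big([i<j]+\rho\big)\,q^{-4i}\Phi_1(\lambda^i)\;q^{4j}\Phi_2(\lambda^j)\;\bar z_i\bar z_j .
\end{equation}

\emph{Step 2: $\Phi$ is locally invertible.}
Use the coordinates $t_i:=\ln(\lambda_i/\lambda_{i-1})$ for $i=1,2,3$.
At $\lambda=\one$, using~\eqref{eq:roots} for the first derivative,
\[
\frac{\partial\Phi_1}{\partial t_i}=\sum_{s<i}h_sq^{-s},\qquad
\frac{\partial\Phi_2}{\partial t_i}=\sum_{s\ge i}h_sq^{s},\qquad
\frac{\partial\Phi_3}{\partial t_i}=\frac{\partial\Phi_1}{\partial t_i}\,\frac{\partial\Phi_2}{\partial t_i}.
\]
The Jacobian determinant is therefore
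\[
\det\begin{pmatrix}
q&-(1+q)/q&q^{-2}\\
-q&q^2(1+q)&-q^4\\
-q^2&-q(1+q)^2&-q^2
\end{pmatrix}
=(1-q^3)(1+q)\big(2q^2+(1+q)(1+q^3)\big)>0 .
\]
Thus $\Phi$ has an analytic inverse near $0$.
Let $\Psi$ be the Taylor polynomial of degree two of this inverse.
It depends only on $q$, and its coefficients are rational because $\Phi$ is a rational map with rational coefficients.
For small $w\in\R^3$,
\begin{equation}\label{eq:Psi}
\Psi(w)=\one+O(\|w\|),\qquad \Phi(\Psi(w))=w+O(\|w\|^3).
\end{equation}

\emph{Step 3: choice of the factors.}
We set
\[
\lambda^j:=\Psi(w^j),\qquad w^j:=\big(\delta q^{4j}a_j,\ \delta q^{-4j}a_j,\ \tfrac12\delta^2a_j^2\big).
\]
These numbers have $O(\log H)$ digits.
As $\|w^j\|\le\delta H\le\delta_0$, we have $\lambda_k=1+O(\delta H)$, and $|q_k/d-d|\le r$ when $\delta_0$ is small.
By~\eqref{eq:Psi}, both $q^{-4j}\Phi_1(\lambda^j)$ and $q^{4j}\Phi_2(\lambda^j)$ equal $\delta a_j+O(\delta^3H^4)$.
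Since $\delta H^5\le1$, it follows that
\[
q^{-4i}\Phi_1(\lambda^i)\,q^{4j}\Phi_2(\lambda^j)=\delta^2a_ia_j+O(\delta^3),
\qquad
\Phi_3(\lambda^j)=\tfrac12\delta^2a_j^2+O(\delta^3H^3).
\]
We insert this in~\eqref{eq:Fblocks} and use $\sum_j|\bar z_j|\le H$.
For every coherent arrangement,
\begin{equation}\label{eq:square}
F=F_*+\Big(\frac12+\rho\Big)\delta^2\Big(\sum_ja_j\bar z_j\Big)^2+O(\delta^3H^5).
\end{equation}
The error is $O(\delta_0\delta^2)$, hence at most $\delta^2/10$ in absolute value when $\delta_0$ is small.
Because $\sum_ja_j\bar z_j$ is an integer, both claims hold for coherent arrangements.

Finally, every arrangement satisfies $\sum_k|\nu_k|=O(H)$, so~\eqref{eq:Fexplicit} gives $|F-F_0|=O(\delta H^3)=O(\delta_0)$.
By Lemma~\ref{lem:flat}, for small $\delta_0$, a non-coherent arrangement has $F\ge F_*+\Delta/2\ge F_*+\delta^2$.
\end{proof}

In the auxiliary problem, the factors $q_k$ stay in place while the values $\nu_k$ move.
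In the allocation problem everything moves, and the permutation may have many cycles.
The next lemma removes this difference.

\begin{lemma}\label{lem:stations}
One can compute in polynomial time a labelled instance with $8m$ resources, whose data have $O(\log H)$ digits, with the following property.
Each compatible permutation determines an arrangement, and if $(a,z)$ is solvable, then every compatible $\delta^2/4$-optimal permutation determines a good one.
\end{lemma}

\begin{proof}
Take the factors $q_k$ of Lemma~\ref{lem:perturb}; they are at most $1-\theta$.
Consider $4m$ auxiliary resources with these decay factors and with the auxiliary labels $\xi'_k:=k$ and $\eta'_k:=(k+1)\bmod4m$.
The only permutation compatible with these labels is the shift $k\mapsto k+1$.
Let $\hat u,\hat v,\kappa,K,\Lambda$ be the corresponding quantities of~\eqref{eq:hat} and Lemma~\ref{lem:labels}, for $N=4m$ and $B=4H$.
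Note that $B$ bounds the auxiliary labels and the entries of every arrangement.

The labelled instance consists of $4m$ \emph{tokens}, indexed by $0\le j<m$ and $0\le s\le3$, and $4m$ \emph{stations}, indexed by the positions.
With $s(k):=k\bmod4$, their data are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & $u_n$ & $d_n$ & $v_n$ & $\xi_n$ & $\eta_n$\\
\hline
token $(j,s)$ & $-h_sz_j$ & $d$ & $d\,h_sz_j$ & $2s+1$ & $2s+2$\\
\hline
station $k$ & $K\hat u_k/d$ & $q_k/d$ & $K\hat v_k$ & $2s(k)+2$ & $2s(k+1)+1$\\
\hline
\end{tabular}
\end{center}
A compatible permutation $\sigma$ alternates between tokens and stations, and station $k$ is preceded by a token $(j,s(k))$.
Setting $\nu_k:=h_{s(k)}z_j$ defines an arrangement.
Let $\tau$ be the permutation that $\sigma^2$ induces on the stations.
Every arrangement is obtained from a compatible $\sigma$ for which $\tau$ is the shift.

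Let $x_k$ be the periodic state at the token preceding station $k$.
The state at that station is $d(x_k+\nu_k)$, so that
\[
x_{\tau(k)}=q_kx_k+q_k\nu_k+K\hat v_k,\qquad
J=\sum_k(-\nu_k+K\hat u_k)\,x_k+K\langle\hat u,\nu\rangle .
\]
The first sum is the function $J_K$ of Lemma~\ref{lem:labels}, for the auxiliary resources $(-\nu_k,q_k,q_k\nu_k)$, evaluated at $\tau$.
The last term is at most $2\Lambda$.
If $\tau$ is not the shift, we thus have $J\le K^2\kappa-5\Lambda$.
If $\tau$ is the shift, then~\eqref{eq:compatible} and~\eqref{eq:F} give
\[
J=K^2\kappa+K\sum_k\nu_k\big(-\xi'_k+q_k\eta'_k+\hat u_k\big)-F(\nu)=K^2\kappa-F(\nu),
\]
where $|F(\nu)|\le\Lambda$ by~\eqref{eq:bound}.
Since $\kappa$ does not depend on $\nu$, a compatible $\delta^2/4$-optimal permutation induces the shift and minimizes $F$ within $\delta^2/4$.
If a good arrangement exists, then this one is good by Lemma~\ref{lem:perturb}, because $\frac1{10}+\frac14<\frac25$.
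\end{proof}

\subsection{Lower bounds for the optimization problem}\label{sub:lower}

We state the reductions for a range of values of $N$, as this is needed in Subsection~\ref{sub:accuracy}.

\begin{proposition}\label{prop:factorial}
There are an absolute integer $C_1\ge2$ and an integer $C_2$ depending on $\Omega$ with the following property.
Given a quota system of large size $M$ and an integer $N$ with $C_1M/\log M\le N\le4M$, one can compute in time $2^{o(M)}$ a list of $\Omega$-instances with $N$ resources and entries of $O(M)$ digits.
From $2^{-C_2M}$-optimal permutations of these instances, one can decide the system in time $2^{o(M)}$.
\end{proposition}

\begin{proof}
Compute the pairs of Lemma~\ref{lem:compression}, and choose $C_1$ so that $8m\le C_1M/\log M$.
For each pair we have $H=2^{O(M)}$.
Apply Lemma~\ref{lem:stations} and then Lemma~\ref{lem:removal}, with $B=H^{O(1)}$ and $\varepsilon=\delta^2/4$.
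Each entry is obtained by a bounded number of arithmetic operations on numbers with $O(M)$ digits, and $t^2\varepsilon\ge2^{-C_2M}$ for a suitable $C_2$.
Given the permutations, answer yes if one of them is compatible and determines a good arrangement.
Such an arrangement certifies that a pair, and hence the system, is solvable.
Conversely, if the system is solvable, then so is some pair, and its permutation determines a good arrangement.
\end{proof}

Our main result is the following.

\begin{theorem}\label{thm:main}
Assume ETH.
There is an absolute constant $c>0$ such that, for every box $\Omega$, no algorithm finds a maximizer of $J$ on all $\Omega$-instances in time $(N!)^cL^{O(1)}$.
This remains true if the entries have $O(N\log N)$ digits and one only asks for a $2^{-CN\log N}$-optimal permutation, where $C$ depends on $\Omega$.
\end{theorem}

\begin{proof}
Use Proposition~\ref{prop:factorial} with $N:=\lceil C_1M/\log M\rceil$, and let $C:=C_2$.
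For large $M$ we have $M\le N\log N\le2C_1M$.
The accuracy $2^{-CN\log N}$ is therefore sufficient, and an algorithm as in the statement would decide quota systems in time $2^{2cC_1M+o(M)}$.
For $c:=c_0/(4C_1)$, this contradicts Lemma~\ref{lem:quota}.
\end{proof}

A simpler use of the labels gives hardness with small numbers and equal decay factors.

\begin{proposition}\label{prop:uniform}
There is a constant $C_3$ with the following property.
Given a quota system of size $M\ge2$ and an integer $N\ge4M$, one can compute in time $N^{O(1)}$ an $\Omega$-instance with $N$ resources, with $D=d\I$, and with numerators and denominators bounded by $N^{C_3}$.
From any $N^{-C_3}$-optimal permutation of this instance, one can decide the system in time $N^{O(1)}$.
\end{proposition}

\begin{proof}
We first encode the system as a numerical matching problem, by the digit method of~\cite{GareyJohnson}.
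In each partition, give the cells distinct numbers in $\{0,\ldots,M-1\}$, and identify each cell with its number.
Let $e_s(i)$ be the cell of $\E_s$ that contains $i$, and put $(g_0,g_1,g_2):=(1,1,-2)$.
For $s\le2$, the list $Z_s$ contains, for each cell $e$ of $\E_s$, as many entries $eM^s+\epsilon g_sM^3$ as the cell has elements.
The flag $\epsilon$ equals $1$ for $k_e$ of these entries and $0$ for the others.
The list $Z_3$ contains the entry $-(e_0(i)+e_1(i)M+e_2(i)M^2)$ for each element $i$.
One entry from each list gives a zero sum exactly when the three cells are those of $i$ and the three flags agree.
Taking the common flag as $\chi_i$, we see that the system is solvable if and only if the four lists can be split into $M$ such quadruples with zero sum.

To each entry $z$ of $Z_s$ we attach the resource $(-d^{-s}z,\,d,\,d^{s+1}z)$, with labels $\xi=s+1$ and $\eta=((s+1)\bmod4)+1$.
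A compatible permutation amounts to a splitting into quadruples together with a permutation $\tau$ of the quadruples.
Suppose that quadruple $j$ has entries $z_0,\ldots,z_3$, with sum $S_j$, and is entered in state $X_j$.
The state at its resource from $Z_s$ is $d^s(X_j+z_0+\cdots+z_{s-1})$.
With $Y_j:=X_j+S_j$, we get $X_{\tau(j)}=d^4Y_j$, and the quadruple contributes $\frac12(\sum_sz_s^2+X_j^2-Y_j^2)$ to $J$.
Hence
\[
J=\frac12\sum_{s=0}^3\sum_{z\in Z_s}z^2-\frac{1-d^8}{2}\sum_jY_j^2,
\qquad S_j=Y_j-d^4Y_{\tau^{-1}(j)} .
\]
If all $S_j$ vanish, then $Y=0$.
Otherwise $\|Y\|\ge1/2$, and $J$ is smaller by at least $\theta/8$.
So, when the system is solvable, every compatible $\theta/10$-optimal permutation gives a splitting with zero sums.
We finish by applying Lemma~\ref{lem:removal} with $B=O(M^3)$.
\end{proof}

\begin{theorem}\label{thm:uniform}
For every box $\Omega$ and every rational $d$ in the interior of its second side, there is $C$ such that finding an $N^{-C}$-optimal permutation is NP-hard for $\Omega$-instances with $D=d\I$ and with numerators and denominators bounded by $N^C$.
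In particular, maximizing $J$ is strongly NP-hard.
Under ETH, this task cannot be done in time $O(2^{cN})$, for an absolute $c>0$.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:quota} with Proposition~\ref{prop:uniform} for $N=4M$, and take $c:=c_0/8$.
\end{proof}

\subsection{Accuracy and computing time}\label{sub:accuracy}

The two lower bounds are matched by dynamic programming over subsets~\cite{Bellman,HeldKarp}, applied to a discretized state.
Call an integer-valued function $b(N)$ \emph{regular} if it is computable in time $N^{O(1)}$ and $b(N+1)\le2b(N)$ for all large $N$.

\begin{theorem}\label{thm:tradeoff}
Let $\Omega$ be a box.
\begin{enumerate}
\item[(i)] For every integer $b\ge0$, a $2^{-b}$-optimal permutation of an $\Omega$-instance can be computed in time $\min\{2^{N+2b},N!\}\,L^{O(1)}$.
\item[(ii)] Assume ETH. There are $c,C>0$, depending on $\Omega$, such that for every regular function $b(N)\ge C\log N$, no algorithm computes a $2^{-b(N)}$-optimal permutation of all $\Omega$-instances in time $2^{c\min\{N+b(N),\,N\log N\}}L^{O(1)}$.
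\end{enumerate}
\end{theorem}

\begin{proof}
(i) Enumeration gives the bound $N!\,L^{O(1)}$, so we may assume that $b\le N\log N$.
Let $h:=2^{-b}\theta/(2N(1+\|u\|))$, and let $\mathcal X$ be the set of multiples of $h$ of absolute value at most $\|v\|/\theta+h$.
It has $O(N2^b)$ points.
For $\tilde x\in\mathcal X^N$, call $(\sigma,\tilde x)$ admissible if
\begin{equation}\label{eq:admissible}
|\tilde x_{\sigma(n)}-d_n\tilde x_n-v_n|\le h\qquad\text{for all }n .
\end{equation}
For each $\sigma$, rounding the periodic state to the nearest grid points gives an admissible pair.
Conversely, \eqref{eq:bound} shows that an admissible pair satisfies $\|\tilde x-G_Pv\|\le h/\theta$, so that $|\langle u,\tilde x\rangle-J(P)|\le2^{-b-1}$.
It is thus enough to maximize $\langle u,\tilde x\rangle$ over admissible pairs.

We build the cycles of $\sigma$ one after another.
Between two cycles we record only the set of resources already placed.
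Inside a cycle we also record the grid value of its first resource, the last resource placed, and the grid value of the latter.
A step opens a cycle with a new resource and any grid value, appends a new resource with a value allowed by~\eqref{eq:admissible}, or closes the cycle if~\eqref{eq:admissible} allows it.
Placing resource $n$ earns $u_n\tilde x_n$.
This is a longest path problem in an acyclic graph with $O(2^NN^2(\#\mathcal X)^2)$ arcs, which gives the stated time.

(ii) Let $C:=C_3$, $C':=\max\{8,2C_1,2C_2\}$ and $f(N):=\min\{N+b(N),N\log N\}$.
For large $N$ we have $f(N)\ge N$ and $f(N+1)\le2f(N)$.
Given a quota system of large size $M$, compute the least $N$ with $f(N)\ge C'M$.
Then $N\le C'M$ and $f(N)\le2C'M$.
If $N\ge4M$, we use Proposition~\ref{prop:uniform}, for which the accuracy $2^{-b(N)}\le N^{-C_3}$ is sufficient.
If $N<4M$, then
\[
b(N)\ge(C'-4)M\ge C_2M,\qquad N\ge\frac{C'M}{\log(4M)}\ge\frac{C_1M}{\log M},
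\]
and we use Proposition~\ref{prop:factorial}.
In both cases an algorithm as in the statement decides the system in time $2^{2cC'M+o(M)}$.
For $c:=c_0/(4C')$, this contradicts Lemma~\ref{lem:quota}.
\end{proof}

\subsection{The bistochastic relaxation}\label{sub:local}

The last result of this section proves the conjecture of~\cite[Remark~2]{BLS}.
It uses no complexity assumption.

\begin{theorem}\label{thm:local}
For every box $\Omega$ and every $N\ge3$, there is an $\Omega$-instance with $D=d\I$ for which each of the $(N-1)!$ cycles of length $N$ is a strict local maximum of $J$ on the set of bistochastic matrices.
At most one of them is a global maximum.
\end{theorem}

\begin{proof}
Differentiating $x=P(Dx+v)$ shows that, at a permutation matrix $P$, the derivative of $J$ towards another permutation matrix $P'$ is
\begin{equation}\label{eq:derivative}
\langle\tilde p,(P'-P)(Dx+v)\rangle=\langle\tilde p,P'P^\top x\rangle-\langle\tilde p,x\rangle,
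\qquad \tilde p:=(\I-DP^\top)^{-1}u .
\end{equation}
Start from $D=d\I$, $v=(1,0,\ldots,0)$ and $u=-v$.
If $\sigma$ is a cycle of length $N$, then
\[
x_{\sigma^k(1)}=\frac{d^{k-1}}{1-d^N},\qquad
\tilde p_{\sigma^k(1)}=-\frac{d^{N-k}}{1-d^N},\qquad k=1,\ldots,N .
\]
Both sequences decrease strictly with $k$.
By the rearrangement inequality, the derivative~\eqref{eq:derivative} is negative for all $P'\ne P$.

These finitely many strict inequalities survive a small change of $(u,v)$.
For distinct permutations, the matrices $G_P=(P^\top-D)^{-1}$ are distinct, so $J(P)-J(P')$ is a non-zero polynomial in $(u,v)$.
We can therefore choose a small rational perturbation for which all permutations have distinct values.

Let $P$ be a cycle of length $N$.
By Birkhoff's theorem, any bistochastic matrix can be written $Q=P+\sum_{P'\ne P}t_{P'}(P'-P)$ with $t_{P'}\ge0$.
Let $\epsilon$ be the largest absolute value of an entry of $Q-P$, so that $\epsilon\le\sum t_{P'}$.
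Then $J(Q)\le J(P)-c'\epsilon+C'\epsilon^2$, with constants $c',C'>0$ depending on the instance.
Hence $P$ is a strict local maximum.
Lemma~\ref{lem:scale} moves the instance into $\Omega$ and preserves these properties.
\end{proof}

\section{Application to algal production}\label{sec:algae}

In the raceway model of~\cite{BLS}, the activities are $N$ layers of algae, the resources are the light signals at $N$ depths, and the permutation represents the mixing device.
The state is the fraction $C$ of photoinhibited units.
In the reduced form of the Han model~\cite{Han} used there, it obeys $\dot C=-\alpha(I)C+\beta(I)$ under a light intensity $I$, and the net growth rate is $\gamma(I)(1-C)-R$.
Here
\[
\beta(I)=\frac{k_d\tau_H(\sigma_HI)^2}{\tau_H\sigma_HI+1},\qquad
\alpha(I)=\beta(I)+k_r,\qquad
\gamma(I)=\frac{k_H\sigma_HI}{\tau_H\sigma_HI+1},
\]
and all parameters are positive.
The framework allows resources that vary during a lap~\cite[Remark~1]{BLS}.
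We use the simplest such signals: a layer receives a constant intensity $I$ on an interval $[t_0,t_0+\ell]\subset(0,T)$, and no light during the rest of the lap of duration $T$.
With $E:=(1-e^{-\alpha(I)\ell})/\alpha(I)$, integration shows that this pulse has the triple
\begin{equation}\label{eq:pulse}
u=-\gamma(I)\,E\,e^{-k_rt_0},\qquad
d=e^{-k_rT-\beta(I)\ell},\qquad
v=\beta(I)\,E\,e^{-k_r(T-t_0-\ell)} .
\end{equation}
The mean growth rate equals $J(P)/(NT)$ plus a term that does not depend on $P$.

\begin{proposition}\label{prop:han}
For all positive Han parameters, every $T>0$ and every $I_{\max}>0$, there is a box $\Omega$ in which every point is the triple of a pulse of intensity less than $I_{\max}$.
\end{proposition}

\begin{proof}
Fix $0<I<I_{\max}$.
By the inverse function theorem, it suffices to show that the map~\eqref{eq:pulse} has an invertible differential with respect to $(I,\ell,t_0)$ when $\ell$ is small.
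We compose it with the functions
\begin{align*}
X_1&:=\ln(-\ln d-k_rT)=\ln\beta(I)+\ln\ell,\\
X_2&:=\ln(-uv)=\ln\beta(I)+\ln\gamma(I)+2\ln E-k_r(T-\ell),\\
X_3&:=\ln v .
\end{align*}
Only $X_3$ depends on $t_0$, with derivative $k_r\ne0$.
The function $E/\ell$ is smooth up to $\ell=0$, where it equals $1$.
As $\ell\to0$, the Jacobian determinant of $(X_1,X_2)$ with respect to $(I,\ln\ell)$ therefore tends to
\[
2\frac{\beta'}{\beta}-\Big(\frac{\beta'}{\beta}+\frac{\gamma'}{\gamma}\Big)=\Big(\ln\frac\beta\gamma\Big)'=\frac1I\ne0,
\]
since $\beta/\gamma$ is proportional to $I$.
\end{proof}

Consequently, Theorems~\ref{thm:main}, \ref{thm:uniform}, \ref{thm:tradeoff}(ii) and~\ref{thm:local} apply to the optimal mixing of a culture in which each layer has its own pulse, the input being the list of the triples of the pulses.
This holds for every lap duration, including the values $T=1$\,s and $T=1000$\,s considered in~\cite{BLS}.

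\begin{remark}
The numerical tests of~\cite{BLS} use light that is constant in time and decays exponentially with depth.
That family of instances has only a few free parameters, and our lower bounds make no claim about it.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under ETH, the exhaustive search of~\cite{BLS} is optimal for periodic resource allocation, up to a constant factor in the exponent.
In particular, no refinement of their sorting rule that runs in time $(N!)^{o(1)}L^{O(1)}$ can be exact on all instances, even within a small box.
A gain is possible at lower accuracy, and Theorem~\ref{thm:tradeoff} gives its order for errors below $N^{-C}$.

Two questions remain open.
Our factorial instances have decay factors that are exponentially close to each other but not equal, and for $D=d\I$ we only obtain the lower bound $2^{cN}$.
We do not know whether this case has an exact algorithm in time $2^{O(N)}L^{O(1)}$.
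We also do not know the complexity of the Han model when each layer receives an arbitrary constant intensity, since the triples then lie on a curve and do not fill a box.

\appendix

\section{Proof of Lemma~\ref{lem:compression}}\label{app:compression}

We may assume that $M$ is large, since systems of bounded size can be solved directly.
Let $\ell:=\lfloor\frac12\log M\rfloor$ and $h:=2^\ell$.
All constants in this appendix are absolute.

\emph{Grouping.}
Split the $M$ elements into $w:=\lceil M/\ell\rceil$ \emph{words} of at most $\ell$ elements, numbered $0,\ldots,w-1$.
Write $\chi^j\in\{0,1\}^\ell$ for the part of $\chi$ in word $j$, completed by unused bits if necessary.
Split the cells, of which there are at most $3M$, into $O(M/\ell)$ \emph{groups} of at most $\ell$ cells.
Cell sums and quotas lie in $\{0,\ldots,5\}$.
So the equations of a group $g=\{e_0,e_1,\ldots\}$ are equivalent to the single equation
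\[
\sum_i6^i\Big(\sum_{n\in e_i}\chi_n-k_{e_i}\Big)=0 .
\]
Let $S_g$ be the set of words that meet a cell of $g$.
Collecting the terms by words, and adding the constant to one of them, we write this equation as
\begin{equation}\label{eq:group}
\sum_{j\in S_g}\varphi_{g,j}(\chi^j)=0,\qquad |\varphi_{g,j}|<6^\ell .
\end{equation}
Each $S_g$ has at most $5\ell$ words, and each word lies in at most $3\ell$ of these sets.
The greedy algorithm thus gives each word a colour $c(j)$ among $15\ell^2$ colours, so that the words of any $S_g$ have distinct colours.

\emph{Encoding.}
A \emph{letter} is a pair $(c,y)$ made of a colour and a string $y\in\{0,1\}^\ell$.
A \emph{symbol} is either a letter or a \emph{digit} in $\{1,\ldots,h\}$.
Choose distinct primes in $[M^2,2M^2]$, a prime $p_g$ for each group and a prime $p'_i$ for each word.
The prime number theorem provides enough of them, and their product satisfies $Q=2^{O(M)}$.
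By the Chinese remainder theorem, there are integers $a_0,\ldots,a_{w-1}\in[0,Q)$ such that $a_j$ is congruent to $1$ modulo $p'_j$ and modulo each $p_g$ with $j\in S_g$, and to $0$ modulo the other chosen primes.
In the same way, give each letter a value $V(c,y)\in[0,Q)$ with the following residues.
\begin{itemize}
\item Modulo $p'_i$, it is $0$ if $c=c(i)$, and $1$ otherwise.
\item Modulo $p_g$, it is $\varphi_{g,j}(y)$ if $S_g$ contains a word $j$ of colour $c$, and $0$ otherwise.
\end{itemize}
The value of a digit is the digit itself.
Let $t$ be the least integer with $h^t>wQ$, so that $t=O(M/\ell)$.
Complete the vector $a$ with the $2t$ entries $\pm Qh^i$, $0\le i<t$.
Its length is $m=w+2t=O(M/\log M)$, and $\|a\|=2^{O(M)}$.

We claim that the system is solvable if and only if there are symbols $s_0,\ldots,s_{m-1}$ such that
\begin{equation}\label{eq:symbols}
\sum_{j=0}^{m-1}a_jV(s_j)=0 .
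\end{equation}
Given a solution $\chi$, take $s_j:=(c(j),\chi^j)$ for $j<w$.
The sum of the first $w$ terms is divisible by every chosen prime, so it equals $Qk$ with $0\le k\le wQ$.
Write $k=\sum_{i<t}k_ih^i$ in base $h$.
Placing the digit $k_i+1$ at the entry $-Qh^i$ and the digit $1$ at the entry $Qh^i$ gives~\eqref{eq:symbols}.

Conversely, assume~\eqref{eq:symbols} and let $j<w$.
Reducing modulo $p'_j$ gives $V(s_j)\equiv0$.
As $h<p'_j$, the symbol $s_j$ is not a digit, so it is a letter $(c(j),\chi^j)$.
Reducing modulo $p_g$ then shows that $p_g$ divides the left-hand side of~\eqref{eq:group}.
This side has absolute value at most $5\ell\,6^\ell<M^2$, so it is zero.
The strings $\chi^j$ therefore solve the system.

\emph{Enumeration.}
There are $O(\sqrt M\log^2M)$ symbols, and hence at most $(m+1)^{O(\sqrt M\log^2M)}=2^{o(M)}$ multisets of $m$ symbols.
For each multiset, output the pair $(a,z)$, where $z$ lists the values of its symbols.
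Equation~\eqref{eq:symbols} has a solution if and only if one of these pairs is solvable.
\qed

\end{document}
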